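# The Complexity of Maximizing Shannon and Hill Diversity in Committee Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem, due to Böhm, Bredereck, and Fluschnik, of electing a most diverse committee whose score meets a given bound. They left open whether it is tractable for Shannon's entropy and the score of Satisfaction Approval Voting (SAV). We prove that this case is NP-complete. We then classify all Hill numbers of fixed rational order $q\ge0$. For $q\in\{0,2,3,\dots\}$, an optimal committee can be found in polynomial time for every separable score. For every other such $q$, finding one is NP-hard under Turing reductions, already for SAV. Finally, the Shannon case with SAV can be solved in time $2^{O(\sqrt k)}$ times a polynomial, where $k$ is the committee size. Under the Exponential Time Hypothesis, the exponent $1/2$ of $k$ cannot be lowered.

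## 1 Introduction

Suppose that a library buys $k$ books on the basis of its readers' approvals. It may accept a slightly less popular selection if the genres are then spread more evenly. Böhm, Bredereck, and Fluschnik [2026] formalize such decisions: candidates carry labels, and one maximizes a diversity index of the labels subject to a lower bound on the committee's score.

Their main algorithmic theorem (Theorem 4) gives a polynomial-time algorithm under two conditions:

- The index has the form $\sum_l\sum_{i\le n_l}t(i)$, where $n_l$ counts the members with label $l$ and $t$ is positive, strictly decreasing, and efficiently computable.
- The score is a sum of polynomially bounded integer weights.

The second condition fails for SAV. They handle SAV separately for Richness and their lexicographic index (Theorem 3). They also handle the Simpson index, whose values $t(i)$ are small integers (Theorem 5). They leave Shannon's entropy open.

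**Our Contributions.** We determine when the bound on the weights can be dropped for the Hill numbers $D_q$ of rational order. This standard family contains Richness ($q=0$), Shannon's entropy ($q=1$), and the Simpson index ($q=2$), up to increasing transformations.

1. The open case, Shannon's entropy with SAV, is NP-complete (Theorem 1).
2. Unless $\mathbf P=\mathbf{NP}$, the bound on the weights can be dropped for a fixed rational $q\ge0$ if and only if $q\in\{0,2,3,\dots\}$ (Theorem 2). Every such $D_q$, tractable or not, has a fully polynomial-time approximation scheme for separable scores (Corollary 1).
3. For Shannon's entropy with SAV, we give a $2^{O(\sqrt k)}\cdot\mathrm{poly}$ algorithm. Under the Exponential Time Hypothesis (ETH), we rule out time $2^{O(k^{1/2-\xi})}\cdot\mathrm{poly}$ for every $\xi>0$ (Theorem 3). Under ETH, even quasi-polynomial weights destroy tractability (Corollary 2).

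The difficulty is that a reduction cannot choose the values of the index. They form a fixed sequence, evaluated at label frequencies that are given in unary. We therefore encode formulas in exact linear relations among the numbers $n\ln n$, and among the numbers $n^q$.

The proofs of statements marked ⋆ are in the appendix.

**Related Work.** Celis et al. [2018] and Bredereck et al. [2018] model diversity by quotas. Emmerich et al. [2026] prove hardness for the Solow–Polasky index, where distances between candidates are part of the input. Our indices see only label frequencies and are easy to maximize without the score bound.

Several of our tools come from earlier work. Wojtczak [2018] uses fractions with small prime denominators to show that Knapsack with rational data is strongly NP-complete. Pferschy et al. [2019] use rounded logarithms in their hardness proof for Product Knapsack. Our orientation problem adapts the gadget of Ebenlendr et al. [2014] for Graph Balancing, and our recursion from $p$ to $p-1$ is that of Pratt [1975].

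For sums of square roots, Balaji and Datta [2023] replace the irrational numbers by short integer weights given as advice. We search for such weights with the ellipsoid method, in the manner of Maass and Turán [1994]. The lower bound in $k$ combines a theorem of Teräväinen [2018] with the minor-finding method of Plotkin et al. [1994], as developed by Krivelevich and Nenadov (see Krivelevich [2019, Section 8]). Our algorithms use standard Knapsack techniques [Nemhauser and Ullmann, 1969; Ibarra and Kim, 1975].

## 2 The Model

We write $[n]=\{1,\dots,n\}$. An election consists of agents $A$, candidates $C$, approval sets $U(a)\subseteq C$, a committee size $k\le|C|$, and one label for each candidate. A *committee* is a set $S\subseteq C$ of size $k$, and $n_l(S)$ is the number of its members with label $l$.

A score $s$ is *separable* if $s(S)=\sum_{c\in S}w(c)$ for nonnegative integer weights $w(c)$ computable in polynomial time. SAV uses the weights
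$$w(c)=\sum_{a:\,c\in U(a)}\frac1{|U(a)|}.$$
They become integers after multiplication by the least common multiple $\ell$ of the nonzero ballot sizes. We work with the fractional weights and a rational bound $\beta$, which corresponds to the integer bound $\lceil\ell\beta\rceil$.

**Definition 1** (Böhm et al. [2026]). In MAX-$(D,s)$-DSCR, we are given an election and a bound $\beta$. We must find a committee maximizing the index $D$ subject to $s(S)\ge\beta$, or report that no committee meets the bound. In $(D,s)$-DSCR, we are also given a rational $\delta$ and must decide whether some committee has $s(S)\ge\beta$ and $D(S)\ge\delta$.

All running times count bit operations, and "poly" denotes a polynomial in the input length. ETH asserts that, for some $\varepsilon>0$, 3-SAT with $n$ variables has no $O(2^{\varepsilon n})$-time algorithm.

## 3 The Diversity Indices

Let $p_l=n_l(S)/k$, with $l$ ranging over the labels present in $S$. Shannon's entropy is $\mathit{Sh}=-\sum_l p_l\ln p_l$. (Our results also hold with base-2 logarithms.) The Hill numbers [Hill, 1973] are
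$$D_q=\Big(\sum_l p_l^{\,q}\Big)^{1/(1-q)}\quad(q\ne1),\qquad D_1=e^{\mathit{Sh}},\qquad D_\infty=\frac1{\max_l p_l}.$$
The Rényi and Tsallis entropies of order $q$ are increasing functions of $D_q$, so they define the same optimization problem.

For finite $q$, put $f(0)=0$ and, for $n\ge1$,
$$f(n)=\begin{cases}-n^q&\text{if }q<1,\\ n\ln n&\text{if }q=1,\\ n^q&\text{if }q>1.\end{cases}$$
Maximizing $D_q$ is the same as minimizing the *cost* $\sum_l f(n_l(S))$. We write
$$\tau(a)=f(a+1)-f(a).$$
For $q>0$, the function $f$ is strictly convex. Hence $t(i)=\text{const}-\tau(i-1)$ is positive and strictly decreasing on $[k]$ for a suitable constant. So these indices have the shape required in Theorem 4 of Böhm et al.

**Example 1.** Let $q=1$. Since $65=5\cdot13$ and $66=6\cdot11$,
$$\tau(65)=6f(11)-5f(13)+11f(6)-13f(5).$$
Thus, one extra member for a label of frequency 65 trades five units of $f(13)$ for six units of $f(11)$. The remaining terms can be cancelled using rarer labels, because $f(5)=\tau(4)+4\tau(1)$ and $f(6)=2\tau(2)+5\tau(1)$. Our reduction uses such trades as the edges of a graph on primes. ◁

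## 4 Which indices can be maximized efficiently?

Our main results are the following.

**Theorem 1.** $(\mathit{Sh},\mathrm{score}_{\mathrm{SAV}})$-DSCR is NP-complete.

**Theorem 2.** Fix a rational $q\ge0$ or $q=\infty$.

1. If $q\in\{0,2,3,\dots\}\cup\{\infty\}$, then MAX-$(D_q,s)$-DSCR is polynomial-time solvable for every separable $s$.
2. Otherwise, MAX-$(D_q,\mathrm{score}_{\mathrm{SAV}})$-DSCR is NP-hard under Turing reductions.

**Theorem 3.** $(\mathit{Sh},\mathrm{score}_{\mathrm{SAV}})$-DSCR can be solved in time $2^{O(\sqrt k)}\cdot\mathrm{poly}$. Assuming ETH, there is no $\xi>0$ for which it can be solved in time $2^{O(k^{1/2-\xi})}\cdot\mathrm{poly}$.

We begin with the algorithms. The first one needs no positivity or monotonicity assumption.

**Observation 1** (⋆). Let $s$ be separable with weights at most $\alpha$. Let $g\colon\{0,\dots,k\}\to\mathbb Z$ be given as a table, with $g(0)=0$ and $|g|\le\zeta$. Then $\sum_l g(n_l(S))$ can be minimized subject to $s(S)\ge\beta$ in time polynomial in the input length and $\min\{\alpha,\zeta\}$.

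For $q\in\{0,2,3,\dots\}$, take $g=f$. For $q=\infty$, let $g$ be the indicator of $n>j$ and find the least $j$ for which the minimum is zero. This proves Theorem 2(1). Rounding $f$ gives an approximation scheme.

**Corollary 1** (⋆). Fix a rational $q\ge0$ and a separable $s$. If some committee meets the bound $\beta$, then one that meets it and has at least $1-\varepsilon$ times the optimal value of $D_q$ can be found in time polynomial in the input length and $1/\varepsilon$.

The next statement gives the upper bounds in Theorems 1 and 3.

**Observation 2** (⋆). For separable $s$, the problem $(\mathit{Sh},s)$-DSCR is in NP. Both it and its MAX version can be solved in time $2^{O(\sqrt k)}\cdot\mathrm{poly}$.

## 5 Hardness Results

### 5.1 Items and Orientations

An *item list* is a list $a_1,\dots,a_n$ of nonnegative integers, written in unary and not all zero. For $X\subseteq[n]$, let $\tau(X)=\sum_{i\in X}\tau(a_i)$. We first show that SAV can impose an arbitrary linear inequality on $X$.

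**Lemma 1.** Given an item list, $r\in\{0,\dots,n\}$, and rationals $\omega_1,\dots,\omega_n,\Omega$ in binary, one can construct in polynomial time an election with $k=r+\sum_ia_i$ and a bound $\beta$ with the following property. The committees of SAV score at least $\beta$ correspond bijectively to the sets $X\subseteq[n]$ with
$$|X|=r\qquad\text{and}\qquad\omega(X):=\sum_{i\in X}\omega_i\ge\Omega.$$
The committee corresponding to $X$ has cost $\sum_if(a_i)+\tau(X)$.

*Proof.* Clear denominators. Let $\pi_1,\dots,\pi_h$ be the first $h\ge1$ primes, with $h$ minimal such that their product $\Pi$ exceeds $|\Omega|+\sum_i|\omega_i|$. Both $h$ and $\pi_h$ are polynomially bounded. By the Chinese remainder theorem, we can compute integers $0\le\alpha_{ij}<\pi_j$ and $z_i$ with
$$\sum_{j=1}^h\frac{\alpha_{ij}}{\pi_j}=z_i+\frac{\omega_i}{\Pi}.$$
Since $|\omega_i|<\Pi$, we have $0\le z_i\le h$. Put $H=h+2$.

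Label $i$ has $a_i$ *fixed* candidates and one *optional* candidate $o_i$. We create the following agents:

- For each fixed candidate, $H+1$ agents approve only that candidate.
- For each $i$, there are $H-z_i$ agents who approve only $o_i$.
- For all $i$ and $j$, there are $\alpha_{ij}$ agents who each approve $o_i$ and $\pi_j-1$ fresh *filler* candidates. All fillers have label 1.

Fixed candidates have weight $H+1$, and $o_i$ has weight $H+\omega_i/\Pi$. Fillers have weight at most $H-1$. Set $\beta=Hk+\sum_ia_i+\Omega/\Pi$.

Consider a committee that omits $j$ fixed candidates, contains $j'$ fillers, and contains the optional candidates indexed by $X$. Its score is at most
$$\beta-j-j'+\frac{\omega(X)-\Omega}{\Pi},$$
with equality if $j=j'=0$. The fraction has absolute value less than 1. So the bound is met exactly when $j=j'=0$ and $\omega(X)\ge\Omega$. In that case $|X|=r$, and label $i$ occurs $a_i+1$ times if $i\in X$ and $a_i$ times otherwise. ∎

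All our reductions start from a CNF formula $\Phi$ in which each clause has one to three distinct literals and each literal occurs in at most two clauses. Let $N$ be the number of variables plus the number of clauses.

Satisfiability of such formulas is NP-hard: replace the occurrences of each variable by separate copies joined in a cycle of implications [Tovey, 1984]. This transformation has linear size. By the sparsification lemma [Impagliazzo et al., 2001], ETH therefore excludes time $2^{o(N)}$.

The graph $G_\Phi$ has a vertex for each literal and each clause. A *variable edge* joins the two literals of each variable, and an *occurrence edge* joins each clause to each of its literals. The maximum degree is at most 3.

Let $G$ be a subdivision of $G_\Phi$, possibly $G_\Phi$ itself. The *main edge* of a literal is its edge on the path that replaces its variable edge. Suppose that each incident vertex–edge pair has a positive integer *load* $\gamma(u,e)$. The loads are *admissible* if, at every literal, the main edge has strictly larger load than each other edge. Define capacities as follows:

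- At a literal $u$, let $b_u$ be the maximum of the main edge's load and the total load of the other edges.
- At any other vertex $u$, let $b_u=\sum_{e\ni u}\gamma(u,e)-1$.

Name the ends of each edge $e^-$ and $e^+$, and put $t_u=b_u-\sum_{e:\,e^-=u}\gamma(u,e)$.

**Lemma 2.** If the loads are admissible, then $\Phi$ is satisfiable if and only if there are $x_e\in\{0,1\}$ and $y_u\in\{0,\dots,b_u\}$ with
$$\sum_{e:\,e^+=u}\gamma(u,e)x_e-\sum_{e:\,e^-=u}\gamma(u,e)x_e+y_u=t_u\qquad\text{for all }u.\tag{1}$$

*Proof.* Direct $e$ towards $e^+$ if $x_e=1$ and towards $e^-$ otherwise. Then (1) says that the edges entering $u$ have total load $b_u-y_u$. So (1) is solvable exactly when some orientation respects all capacities.

At a literal, the main edge together with any other edge exceeds the capacity. Indeed, at most one further edge exists, and its load is smaller than that of the main edge. Hence an orientation respects the capacities if and only if:

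(i) every vertex that is not a literal has an outgoing edge, and

(ii) no literal is entered by both its main edge and another edge.

Given a satisfying assignment, direct each variable path towards the false literal. For each clause, direct one path towards a true literal and the other paths towards the clause. This satisfies (i) and (ii).

Conversely, assume (i) and (ii). By (i), a path whose first edge points away from its starting vertex is directed all the way to its other end. Call a literal *blocked* if its main edge enters it. Each variable has at least one blocked literal, so some assignment makes all unblocked literals true. Each clause has a path directed into one of its literals. By (ii), that literal is unblocked. ∎

### 5.2 Shannon's Entropy

Throughout Sections 5.2 and 5.3, $f(n)=n\ln n$. Let $v_p(n)$ be the exponent of the prime $p$ in $n$. Then
$$f(n)=\sum_p\frac{n\,v_p(n)}{p}\,f(p),\tag{2}$$
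and the coefficients are integers. By unique factorization, the numbers $f(p)$ are linearly independent over $\mathbb Q$.

**Definition 2.** A *prime model of height $x$* for $\Phi$ consists of a subdivision $G$ of $G_\Phi$, distinct primes $P_u\le x$ for its vertices, a set $J$ of further primes at most $x$, and positive integers $a_e<x$ for its edges. We require the following.

(a) If $p\in J$ or $p$ is one of the $P_u$, then all prime factors of $p-1$ lie in $J$.

(b) The ends of each edge $e$ can be named so that $P_{e^-}$ divides $a_e$ and $P_{e^+}$ divides $a_e+1$. All other prime factors of $a_e$ and $a_e+1$ lie in $J$.

(c) The loads $\gamma(u,e)=n\,v_{P_u}(n)/P_u$ are admissible, where $n$ is the multiple of $P_u$ among $a_e$ and $a_e+1$.

**Lemma 3.** From a prime model of height $x$, one can construct in time polynomial in $x$ an instance of $(\mathit{Sh},\mathrm{score}_{\mathrm{SAV}})$-DSCR with $k=O(x^2\log^2x)$ that is a yes-instance if and only if $\Phi$ is satisfiable.

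*Proof.* **Expanding the primes of $J$.** Let $\kappa$ be the completely additive function with $\kappa(p)=1+\kappa(p-1)$ for primes $p$. We have $\kappa(p)\le2\log_2p-1$. This is immediate for $p=2,3$. For $p\ge5$, it follows by induction because $p-1$ has at least two prime factors, counted with multiplicity. Hence $\kappa(n)\le2\log_2n$ for all $n$.

If all prime factors of $n$ lie in $J$, then
$$f(n)=\sum_{p\in J}\eta_p\,\tau(p-1)\quad\text{for integers }\eta_p\ge0\text{ with }\sum_{p\in J} p\,\eta_p\le n\,\kappa(n).\tag{3}$$
This follows by induction on $n$, starting from $f(1)=0$. For composite $n$, use (2). For a prime $n$, use (a) and $f(n)=\tau(n-1)+f(n-1)$, noting that $n+(n-1)\kappa(n-1)\le n\kappa(n)$. The induction also computes the coefficients.

**The items.** The *basic* items are $a_e$ for each edge $e$, and $b_u$ copies of $P_u-1$ for each vertex $u$. For a basic item $a$, each of $a$ and $a+1$ has the form $P_u^{v}n$, where $v\ge0$ and all prime factors of $n$ lie in $J$. Moreover,
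$$f(P_u^{v}n)=vP_u^{v-1}n\,f(P_u)+P_u^{v}f(n).$$
By (3), we obtain
$$\tau(a_e)=\gamma(e^+,e)f(P_{e^+})-\gamma(e^-,e)f(P_{e^-})+\sum_{p\in J}\eta_p(a_e)\,\tau(p-1),$$
$$\tau(P_u-1)=f(P_u)+\sum_{p\in J}\eta_p(P_u-1)\,\tau(p-1),$$
with integers $\eta_p(a)$ satisfying $\sum_pp\,|\eta_p(a)|\le4(a+1)\log_2x$.

Let $R_p$ be the sum of $|\eta_p(a)|$ over all basic items, counted with multiplicity. For each $p\in J$, add $2R_p$ copies of the item $p-1$. Define the target
$$T=\sum_ut_uf(P_u)+\sum_{p\in J}R_p\,\tau(p-1).$$

We claim that some $X$ has $\tau(X)=T$ if and only if (1) is solvable. By (a), no $\tau(p-1)$ with $p\in J$ involves any $f(P_u)$. So if $\tau(X)=T$, comparing the coefficients of the $f(P_u)$ gives (1). Here $x_e$ records whether $a_e$ is chosen, and $y_u$ counts the chosen copies of $P_u-1$.

Conversely, a solution of (1) selects basic items of total value $\sum_ut_uf(P_u)+\sum_p\eta'_p\tau(p-1)$, where $|\eta'_p|\le R_p$. Adding $R_p-\eta'_p$ copies of each $p-1$ gives the value $T$. This proves the claim.

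The graph $G$ has $O(x)$ vertices and edges, and $b_uP_u\le3x\log_2x$. Thus the numbers $a+1$, over all basic items, sum to $O(x^2\log x)$. Consequently, all items sum to $O(x^2\log^2x)$.

Let $r$ be the number of items so far, and append $r$ items equal to 0. As $\tau(0)=0$, the claim remains true when we require $|X|=r$. All earlier items are positive, so $k=r+\sum_ia_i=O(x^2\log^2x)$.

**The thresholds.** The numbers $T$ and $\tau(a_i)$ are integer combinations of the $\ln p$ with $p\le x$. Let $Z$ be the sum of the absolute values of all their coefficients; it is polynomial in $x$. Then $\tau(X)-T$ is the logarithm of a quotient of two positive integers, each at most $x^Z$. Hence either $\tau(X)=T$ or
$$|\tau(X)-T|\ge\Delta:=x^{-Z}/2.$$

Logarithms can be computed to polynomially many bits in polynomial time. So we can find rationals $\omega_i$ and $\Omega$ with
$$\sum_i|\omega_i-\tau(a_i)|\le\Delta/8,\qquad T-\Delta/2\le\Omega\le T-\Delta/4.$$
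Then $\omega(X)\ge\Omega$ holds if and only if $\tau(X)\ge T$. Apply Lemma 1 to these data.

The committee corresponding to $X$ has entropy
$$\delta^*+\frac{T-\tau(X)}k,\qquad\text{where }\delta^*=\ln k-\frac{T+\sum_if(a_i)}k.$$
Compute a rational $\delta\in(\delta^*-\Delta/k,\ \delta^*]$. The entropy is at least $\delta$ if and only if $\tau(X)\le T$. Both thresholds are therefore met exactly when $\tau(X)=T$. The claim and Lemma 2 finish the proof. ∎

It remains to find a prime model. Bézout's identity suffices.

**Lemma 4.** A prime model of height $O(N^2\log^2N)$ can be found in polynomial time.

*Proof.* Take the least $K\ge3$ for which $(K,2K)$ contains at least $12N$ primes. The prime number theorem gives $K=O(N\log N)$.

Let $P\ne Q$ be primes in this interval. There are integers $0<i<Q$ and $0<j<P$ with $iP-jQ=1$, and then $(Q-i)P-(P-j)Q=-1$. Also,
$$(2i-Q)P-(2j-P)Q=2.$$
Both brackets are nonzero, and they have the same sign because $P+Q>2$. Thus $|iP-jQ|=1$ has a *small* solution, with $i<Q/2$ and $j<P/2$. It also has a *large* solution, with $Q/2<i<Q$ and $P/2<j<P$. We call $i$ and $j$ the *multipliers*.

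Let $\nu$ be the number of variables. Group the $10\nu$ largest primes of the interval into $5\nu$ pairs. Two pairs *conflict* if a prime of one is a multiplier in the large solution of the other. Every family of pairs has at most twice as many conflicts as members, so it contains a pair with at most four conflicts in the family. Greedy selection therefore gives $\nu$ pairs without conflicts.

Assign these pairs to the literals, one pair for each variable. Assign to the clauses distinct primes from the remaining, smaller ones, avoiding the at most $2\nu$ large multipliers of the selected pairs. Enough primes are available.

Take $G=G_\Phi$, and let $J$ consist of all unassigned primes below $2K$. For an edge whose ends have primes $P$ and $Q$, let $\{a_e,a_e+1\}=\{iP,jQ\}$. We use the large solution on variable edges and the small solution on occurrence edges. The height is at most $4K^2$.

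Condition (a) holds because, for a prime $p<2K$, all prime factors of $p-1$ are below $K$.

For (b), each multiplier is below $2K$. So either all its prime factors lie in $J$, or it is itself an assigned prime. Small multipliers are below $K$. By our choices, a large multiplier $i$ of $P$ can be an assigned prime only if $i\in\{P,Q\}$, and we know that $i<Q$. Hence $iP$ has no prime factor outside $J\cup\{P\}$. The same argument applies to $jQ$.

For (c), consider a literal with prime $P$ whose negation has prime $Q$. Its main edge has load greater than $Q/2$. Its edge to a clause with prime $Q'$ has load equal to a small multiplier, which is less than $Q'/2<Q/2$. ∎

Lemmas 3 and 4 and Observation 2 prove **Theorem 1**. The entropy of a given committee can be compared with $\delta$ in polynomial time (Appendix A.3), so **Theorem 2(2) for $q=1$** follows too.

The reduction also shows that the polynomial bound on the weights in Theorem 4 of Böhm et al. cannot be relaxed to a quasi-polynomial one.

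**Corollary 2.** Assuming ETH, there is a constant $c$ such that $(\mathit{Sh},\mathrm{score}_{\mathrm{SAV}})$-DSCR has no polynomial-time algorithm even when all integer SAV weights are at most $2^{(\log_2|C|)^c}$.

*Proof.* The instance above has integer weights at most $2^{N^{O(1)}}$. Add $2^{\lceil\sqrt N\rceil}$ candidates whom nobody approves. They behave like the fillers in Lemma 1, so the answer is unchanged. The weights now have the stated bound, and a polynomial-time algorithm would decide $\Phi$ in time $2^{O(\sqrt N)}$. ∎

### 5.3 The Dependence on the Committee Size

For Theorem 3, we need prime models of almost linear height. We find them inside a fixed graph on primes.

Fix a sufficiently small rational $\varepsilon\in(0,1/8)$, and let $x$ be large. Let $\mathcal P$ consist of the primes $P\in[x^{1-2\varepsilon},x^{1-\varepsilon}]$ for which all prime factors of $P-1$ are below $x^{1-2\varepsilon}$. For $B\subseteq\mathcal P$, put $\mu(B)=\sum_{P\in B}1/P$.

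The graph $\Gamma$ has vertex set $\mathcal P$. Two primes are adjacent if, for some positive *even* $a\le x$, one divides $a$ and the other divides $a+1$.

**Lemma 5** (⋆). For all sufficiently large $x$, we have $\varepsilon/2\le\mu(\mathcal P)\le1$. Moreover, any two disjoint sets $B_1,B_2\subseteq\mathcal P$ with $\mu(B_1),\mu(B_2)\ge\mu(\mathcal P)/10$ are joined by an edge of $\Gamma$.

Graphs with this property contain all sufficiently small sparse graphs as minors. Recall that a minor model of a graph $H$ assigns disjoint connected *branch sets* to its vertices, with an edge between the branch sets of adjacent vertices.

**Lemma 6** (⋆). Let $\Gamma$ be a graph with rational vertex weights in $[1/x,\sigma]$ that sum to 1. Suppose that any two disjoint sets of weight at least $1/10$ each are joined by an edge. Put $R=\lceil\log_{1.1}x\rceil$. If $H$ has maximum degree at most 4 and $|V(H)|(8R+1)\sigma\le1/10$, then a minor model of $H$ in $\Gamma$ can be found in polynomial time.

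**Lemma 7.** For every sufficiently small fixed rational $\varepsilon>0$ and all sufficiently large $N$, a prime model of height $O(N^{1/(1-3\varepsilon)})$ can be found in polynomial time.

*Proof.* Put $x=\lceil N^{1/(1-3\varepsilon)}\rceil$, and let $J$ be the set of primes below $x^{1-2\varepsilon}$. For each edge $e$ of $\Gamma$, fix an even witness $a_e$.

An integer at most $x+1$ has at most one prime factor outside $J$, counted with multiplicity. So every subgraph of $\Gamma$ satisfies conditions (a) and (b), with height $x+1$, and $a_e$ determines $e$. As the witnesses are even, the pairs $\{a_e,a_e+1\}$ are pairwise disjoint. Hence the edges at any one vertex have distinct loads.

We now need a subdivision of $G_\Phi$ in which the main edges receive the largest loads. Build a graph $H$ by replacing each vertex $u$ of $G_\Phi$, of degree $d_u$, with the following vertices:

- a center;
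- $d_u$ *inner ports*, each adjacent to the center;
- an *outer port* $(u,e)$ for each edge $e$ at $u$, adjacent to all inner ports of $u$.

For each edge $e=\{u,v\}$, also join $(u,e)$ to $(v,e)$. The graph $H$ has at most $14N$ vertices and maximum degree at most 4.

Give $P\in\mathcal P$ the weight $1/(P\mu(\mathcal P))$. By Lemma 5, these weights lie in $[1/x,(2/\varepsilon)x^{-1+2\varepsilon}]$. Since $N\le x^{1-3\varepsilon}$, Lemma 6 gives a minor model of $H$ for large $N$.

For each $u$, take a spanning tree of the center's branch set, together with one edge to the branch set of each inner port. As $d_u\le3$, this tree contains a vertex $P_u$ of the center's branch set with $d_u$ paths to the branch sets of the inner ports, disjoint except for $P_u$.

The first edges of these paths have distinct loads at $P_u$. Match the paths bijectively to the edges of $G_\Phi$ at $u$. If $u$ is a literal, match the path whose first edge has the largest load to the variable edge.

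Extend each path through the branch set of its inner port to that of the matched outer port. For each $e=\{u,v\}$, join the two corresponding paths through the branch sets of $(u,e)$ and $(v,e)$. Each port is used by exactly one path. We obtain a subdivision of $G_\Phi$ in $\Gamma$ that satisfies (c). ∎

*Proof of Theorem 3.* Observation 2 gives the algorithm. For the lower bound, let $0<\xi<1/2$ and choose a sufficiently small $\varepsilon$ with $3\varepsilon<2\xi$. Lemmas 3 and 7 give a polynomial-time reduction with $k\le N^{2/(1-3\varepsilon)+o(1)}$. Hence
$$k^{1/2-\xi}\le N^{(1-2\xi)/(1-3\varepsilon)+o(1)}=o(N).$$
An algorithm with running time $2^{O(k^{1/2-\xi})}\cdot\mathrm{poly}$ would therefore refute ETH. ∎

### 5.4 Non-Integer Orders

Fix $q=c/d>0$ in lowest terms with $d\ge2$. Now $f(n)=\pm n^q$, so
$$f(z^dn)=z^cf(n)\qquad\text{for positive integers }z,n.$$
We use the following form of a theorem of Besicovitch [1940]: positive reals with rational $d$-th powers and pairwise irrational ratios are linearly independent over $\mathbb Q$.

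**Lemma 8.** Given $\Phi$, one can compute in polynomial time an item list $a_1,\dots,a_n$ and integer vectors $Y_0,\dots,Y_n$ with the following properties.

1. There is a real vector $\vartheta$, with entries linearly independent over $\mathbb Q$, such that $\tau(a_i)=\langle\vartheta,Y_i\rangle$ for all $i\in[n]$.
2. $\Phi$ is satisfiable if and only if $\sum_{i\in X}Y_i=Y_0$ for some $X\subseteq[n]$.

*Proof.* Take $G=G_\Phi$. Choose distinct primes $z_u$ for its vertices from an interval $[K,2^{1/d}K)$, giving the literals larger primes than the clauses. By the prime number theorem, $K=O(N\log N)$ suffices. Put
$$Z_u=z_u^d,\qquad\zeta=\max_uz_u,\qquad M=3\zeta^8.$$
Note that $Z_u<2Z_v$ for all $u,v$. For $e=\{u,v\}$, set $\gamma(u,e)=z_v^c$. These loads are admissible. Name the ends of each edge so that $Z_{e^+}<Z_{e^-}$.

**The items.** For each vertex $u$, take $b_u$ copies of $Z_uM$, and write
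$$\theta_u=\tau(Z_uM)=f(Z_uM+1)-z_u^cf(M).$$
For each edge with $e^-=u$ and $e^+=v$, take the items
$$Z_uZ_vM+j\qquad(Z_v\le j<Z_u).$$
The list has polynomial size because $q$ is fixed. The values of the items of $e$ telescope to
$$z_u^cf(Z_vM+1)-z_v^cf(Z_uM+1)=\gamma(v,e)\,\theta_v-\gamma(u,e)\,\theta_u.\tag{4}$$

The entries of $\vartheta$ are:

- $f(M)$;
- $f(Z_uM+1)$ for each vertex $u$;
- $f(Z_uZ_vM+j)$ for each edge as above and each $Z_v<j<Z_u$.

Each $f(a_i)$ and $f(a_i+1)$ is an explicit integer multiple of one entry, which defines $Y_i$. Let $Y_0$ be the coordinate vector of $T=\sum_ut_u\theta_u$.

**Independence.** Each entry is a nonzero integer multiple of $(M+\rho)^q$, where $\rho\in[0,1]$ is $0$, $1/Z_u$, or $j/(Z_uZ_v)$, respectively. In the last case, $Z_v<j<Z_u<2Z_v$, so neither $Z_u$ nor $Z_v$ divides $j$. The reduced denominator of $\rho$ then has exactly the prime factors $z_u$ and $z_v$. Thus different entries have different values of $\rho$.

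Suppose that two entries, with $\rho>\rho'$, have a rational ratio. As $\gcd(c,d)=1$, we can write
$$\frac{M+\rho}{M+\rho'}=\Big(\frac y{y'}\Big)^d$$
with coprime positive integers $y>y'$. The numbers $\rho$ and $\rho'$ have a common denominator at most $\zeta^{4d}$. Hence $y'^{\,d}\le2M\zeta^{4d}$, and so $y'\le\zeta^4\sqrt{2M}<M$. On the other hand,
$$1+\frac1{y'}\le\frac y{y'}\le\frac{M+\rho}{M+\rho'}\le1+\frac1M,$$
which gives $y'\ge M$. This is a contradiction, so Besicovitch's theorem proves property 1.

**Correctness.** By independence, $\sum_{i\in X}Y_i=Y_0$ is equivalent to $\tau(X)=T$. Suppose that this holds. An entry $f(Z_uZ_vM+j)$ of the third kind has coefficient 0 in $T$. It occurs only in the values of two consecutive items of its edge, with opposite signs. So $X$ contains all or none of the items of each edge.

The $\theta_u$ are linearly independent, so by (4), comparing their coefficients gives (1). Conversely, every solution of (1) gives a set with $\tau(X)=T$. Lemma 2 now proves property 2. ∎

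We cannot finish by rounding as in Lemma 3, because we have no bound of the form $2^{-\mathrm{poly}}$ for nonzero values of $|\tau(X)-T|$. Instead, we let the optimization oracle find suitable weights.

A *separation oracle* for a polyhedron either confirms that a given rational point belongs to it or returns a violated valid inequality. Given such an oracle, the ellipsoid method finds a point of a nonempty polyhedron in time polynomial in the dimension and a bound on the encoding length of each defining or returned inequality [Grötschel et al., 1988, Section 6.4].

*Proof of Theorem 2(2) for non-integer $q$.* Apply Lemma 8, and put
$$T=\langle\vartheta,Y_0\rangle,\qquad Y(X)=Y_0-\sum_{i\in X}Y_i.$$
Then $\langle\vartheta,Y(X)\rangle=T-\tau(X)$. Call $X$ *exact* if $Y(X)=0$. This is equivalent to $\tau(X)=T$ and can be checked with integer arithmetic. We must decide whether an exact set exists.

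For each $r\in\{0,\dots,n\}$, consider the polyhedron
$$\mathcal K_r=\{z:\ \langle z,Y(X)\rangle\ge1\text{ for all }X\text{ with }|X|=r\text{ and }\tau(X)<T\}.$$
It contains a sufficiently large multiple of $\vartheta$, so it is nonempty. Each defining inequality has polynomial encoding length.

For rational $z$, the condition $\langle z,Y(X)\rangle\le0$ has the form $\omega(X)\ge\Omega$. By Lemma 1, one call to MAX-$(D_q,\mathrm{score}_{\mathrm{SAV}})$-DSCR therefore finds a set $X_z$ minimizing $\tau(X)$ subject to this condition and $|X|=r$, if such a set exists.

Suppose that there is an exact set of size $r$. It satisfies the condition for every $z$. Hence $X_z$ exists and $\tau(X_z)\le T$. Either $X_z$ is exact, or the inequality $\langle\,\cdot\,,Y(X_z)\rangle\ge1$ is valid for $\mathcal K_r$ and violated by $z$.

Run the ellipsoid method for $\mathcal K_r$, answering each query $z$ with this inequality. Accept as soon as an exact set appears. Until then, all answers are legitimate answers of a separation oracle. So, within its polynomial time bound, the run either accepts or produces a point $z\in\mathcal K_r$. In the latter case, we make one more call at $z$. It returns an exact set, since $z$ violates no valid inequality.

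We perform this procedure for every $r$. We abandon a run if a call is infeasible, the time bound is exceeded, or it ends without an exact set. We accept only after verifying $Y(X)=0$. Thus we accept if and only if $\Phi$ is satisfiable. ∎

## 6 Epilogue

Unless $\mathbf P=\mathbf{NP}$, the bound on the weights in Theorem 4 of Böhm et al. cannot be removed for Shannon's entropy or for any Hill number of positive non-integer rational order. It can be removed for the orders $0,2,3,\dots$ and $\infty$. For Shannon's entropy with SAV, the optimal dependence on the committee size is $2^{k^{1/2+o(1)}}$ under ETH. The hardness concerns exact optimization only, as Corollary 1 shows.

Three questions remain. First, our reductions rely on exact relations between values of $f$, and we do not classify irrational orders. Second, for non-integer rational orders we prove hardness of the optimization problem, but not of the decision problem with a rational threshold $\delta$. Third, Theorem 3 does not exclude time $2^{o(\sqrt k)}\cdot\mathrm{poly}$.

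## Appendix

## A Supplementary Material for Section 4

### A.1 Proof of Observation 1

Once the frequency of a label is fixed, it is best to take its heaviest candidates. We process the labels one at a time. For each size $j\le k$, we store the pairs (cost, score) of the $j$-subsets of the labels processed so far, where the cost is $\sum_lg(n_l)$. We keep one witness per pair and discard a pair if another has no larger cost and no smaller score.

To process a new label, extend each witness by the $i$ heaviest candidates of that label, for every possible $i$, and discard dominated pairs again. Equal extensions preserve dominance, so the final list for size $k$ contains an optimum whenever the instance is feasible.

Within one list, all costs are distinct and all scores are distinct. Hence each list has at most $\min\{k\alpha+1,\ 2k\zeta+1\}$ entries. ∎

### A.2 Proof of Corollary 1

For a rational $\eta>0$, compute integers $g(n)$ with $g(0)=0$ and $|g(n)-f(n)/\eta|\le1$. Apply Observation 1. A committee has at most $k$ labels, so the true cost of the result exceeds the optimum by at most $2k\eta$.

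For $q=1$, we have $\ln D_1=\ln k-\text{cost}/k$, so the loss in $\ln D_1$ is at most $2\eta$. For $q\ne1$, we have
$$\ln D_q=\frac{\ln|\text{cost}|-q\ln k}{1-q}\qquad\text{and}\qquad|\text{cost}|\ge1.$$
The loss in $\ln D_q$ is then at most $2k\eta/|1-q|$. A suitable $\eta=\Theta(\varepsilon/k)$ makes the loss at most $\varepsilon$, and $e^{-\varepsilon}\ge1-\varepsilon$. The values of $g$ are polynomially bounded in $k$ and $1/\varepsilon$. ∎

### A.3 Proof of Observation 2

We have
$$k\cdot\mathit{Sh}(S)=\ln\frac{k^k}{\prod_ln_l^{\,n_l}},$$
and the fraction has polynomial length. So two committees can be compared with integer arithmetic.

For comparisons with $\delta$, we use a special case of Baker's theorem [1977, Theorem 1]. If $\alpha>0$, $\beta_0$, and $\beta_1$ are rationals of length at most $b$, then $\beta_0+\beta_1\ln2+\ln\alpha$ is either zero or at least $2^{-b^{O(1)}}$ in absolute value. Thus polynomially many bits decide whether $\mathit{Sh}(S)\ge\delta$, in base $e$ or base 2. This proves membership in NP.

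For the algorithm, enumerate the $2^{O(\sqrt k)}$ integer partitions of $k$. Each partition determines the entropy. Its best score is found by a maximum-weight assignment of its parts to distinct labels. Assigning a part $j$ to a label earns the total weight of that label's $j$ heaviest candidates, and is forbidden if the label has fewer than $j$ candidates. Among the partitions whose best score is at least $\beta$, take one of largest entropy. ∎

## B Supplementary Material for Section 5

### B.1 Proof of Lemma 5

**The weight of $\mathcal P$.** By Mertens' theorem, the reciprocals of the primes in $[x^{1-2\varepsilon},x^{1-\varepsilon}]$ sum to
$$\ln\frac{1-\varepsilon}{1-2\varepsilon}+o(1).$$
For large $x$, this lies between $\varepsilon$ and 1.

A prime of this interval that is excluded from $\mathcal P$ has the form $jp+1$, where $j\le x^\varepsilon$ and $p$ is a prime of the same interval. We use the following sieve bound [Halberstam and Richert, 1974, Theorem 3.12]. Uniformly in $j\ge1$ and $y\ge2$, the number of primes $p\le y$ with $jp+1$ prime is
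$$O\Big(\frac{j}{\varphi(j)}\cdot\frac{y}{\ln^2y}\Big),$$
where $\varphi$ is Euler's function.

Cover the range of $p$ by $O(\varepsilon\ln x)$ dyadic intervals. The reciprocals of the excluded primes then sum to
$$O\Big(\frac{\varepsilon}{\ln x}\sum_{j\le x^\varepsilon}\frac1{\varphi(j)}\Big)=O(\varepsilon^2)$$
for large $x$, with absolute implied constants. For sufficiently small $\varepsilon$, we get $\varepsilon/2\le\mu(\mathcal P)\le1$.

**Edges between large sets.** For a function $g$, write $\overline g=\frac1x\sum_{x\le n\le2x}g(n)$. We use Theorem 1.4 of Teräväinen [2018], with shift 1 and $\omega=\ln(3x)$:

> For every $\eta>0$, there are $\eta'>0$ and $x_0$ such that the following holds for all $x\ge x_0$. Let $g_1,g_2\colon\mathbb N\to[-1,1]$ be multiplicative, and suppose that
> $$\Big|\frac1x\sum_{\substack{x\le n\le2x\\ n\equiv b\ (\mathrm{mod}\ r)}}g_1(n)-\frac{\overline{g_1}}r\Big|\le\frac{\eta'}r\qquad\text{for all }1\le b\le r\le1/\eta'.$$
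> Then
> $$\Big|\frac1{\ln\omega}\sum_{x/\omega\le n\le x}\frac{g_1(n)g_2(n+1)}n-\overline{g_1}\,\overline{g_2}\Big|\le\eta.$$

The functions in this theorem may depend on $x$.

For $B\subseteq\mathcal P$, let $g_B(n)$ be 1 if no prime of $B$ divides $n$, and 0 otherwise. This function is multiplicative. For large $x$, an integer $n\le2x$ has at most one prime factor in $\mathcal P$, so $1-g_B(n)$ counts the primes of $B$ dividing $n$.

Fix a modulus $r$. For large $x$, each $P\in\mathcal P$ is coprime to $r$. It therefore has $x/(rP)+O(1)$ multiples in $[x,2x]$ in each residue class modulo $r$. Since $|B|\le x^{1-\varepsilon}$,
$$\frac1x\sum_{\substack{x\le n\le2x\\ n\equiv b\ (\mathrm{mod}\ r)}}g_B(n)=\frac{1-\mu(B)}r+O(x^{-\varepsilon}),$$
uniformly in $B$. So $g_B$ satisfies the hypothesis on $g_1$ for large $x$, as does the constant function 1.

Let $\chi$ be the indicator of the odd integers, which is also multiplicative. Apply the theorem to the four choices $g_1\in\{1,g_{B_1}\}$ and $g_2\in\{\chi,\chi g_{B_2}\}$. Combining them with signs gives
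$$\frac1{\ln\omega}\sum_{x/\omega\le a\le x}\frac{(1-g_{B_1}(a))\,\chi(a+1)\,(1-g_{B_2}(a+1))}a=\frac{\mu(B_1)\mu(B_2)}2+o(1),$$
uniformly in $B_1$ and $B_2$. The main term is at least $\varepsilon^2/800$. So, for large $x$, some summand is positive. The corresponding $a$ is even, is divisible by a prime of $B_1$, and has a successor divisible by a prime of $B_2$. ∎

### B.2 Proof of Lemma 6

We maintain a partition of the vertices of $\Gamma$ into *free*, *used*, and *discarded* vertices. Initially all vertices are free. We keep two invariants:

1. The used vertices form a minor model of an induced subgraph of $H$, with branch sets of size at most $8R+1$. In particular, they have total weight at most $1/10$.
2. The free vertices with a discarded neighbor have at most one tenth of the weight of the discarded vertices.

Let $F$ be the subgraph induced by the free vertices. Until all of $H$ is embedded, perform the first applicable step below.

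**Step A.** Suppose that $F$ has a ball of weight at most $1/2$ whose outside neighbors in $F$ have at most one tenth of its weight. Discard this ball.

**Step B.** Suppose that some branch set has no free neighbor. Discard it, and regard the corresponding vertex of $H$ as not embedded.

**Step C.** Otherwise, every ball in $F$ of weight at most $1/2$ gains a factor of more than $1.1$ in weight when its radius increases by one. A single vertex has weight at least $1/x$, so every ball of radius $R$ has weight greater than $1/2$. Any two such balls intersect. Hence $F$ has diameter at most $2R$.

Pick a vertex $v$ of $H$ that is not embedded. For each of its at most four embedded neighbors, pick a free vertex adjacent to that neighbor's branch set. Join these vertices to one free root by shortest paths in $F$. The root and these paths contain at most $8R+1$ vertices, and they become the branch set of $v$.

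All three steps preserve the invariants. We claim that the discarded weight stays below $1/10$. A step adds at most $1/2$ to it, so when it first reaches $1/10$, it is below $0.6$. The free vertices without a discarded neighbor then have weight greater than
$$1-0.6-0.1-0.06=0.24.$$
No edge joins them to the discarded vertices, contrary to the hypothesis on $\Gamma$. This proves the claim.

Consequently, $F$ is never empty, and a step is always possible until $H$ is embedded. Each step moves at least one vertex forward in the order free, used, discarded. So there are at most $2|V(\Gamma)|$ steps, and each takes polynomial time. ∎
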